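# Programmatic Reinforcement Learning: Succinctness Does Not Survive Discretisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Programmatic reinforcement learning represents policies as programs, and a basic question is how large these programs must be. For continuous planar gridworlds, Shabadi, Fijalkow and Matricon gave an upper bound depending only on the number of regions. We show that this fails in the discretised model, where the agent makes unit steps on the integer lattice. With 60 regions, their programs already need size linear in the side of the grid. With a larger but fixed number of regions, the decisions along every winning path can be made to spell out any function computable in polynomial space. Consequently, these gridworlds have winning finite-state controllers of polynomial size, with arbitrary circuits as tests, if and only if PSPACE ⊆ P/poly. Moreover, checking a policy with one action per region is PSPACE-complete. The computation is carried out by the rounding errors at region boundaries.

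## 1 Introduction

Programmatic reinforcement learning looks for policies in the form of short programs, written in a domain-specific language (DSL), so that they can be read and verified. Shabadi, Fijalkow and Matricon [10] began a theory of when short programs exist. Their environments are gridworlds: a square cut into $n$ convex regions, each allowing some of the four cardinal directions. Their *subgoal programs* are sequences of loops which send the agent from segment to segment. Their main theorem bounds the number of instructions of an optimal program by $O(n^4)$, however long the optimal path is.

That theorem concerns an agent moving continuously. Gridworlds in reinforcement learning are usually discrete, and the appendix of [10] also describes a discretised version, with a finite grid of states and regions given by linear predicates. On a fine grid the two models look alike, since crossing a boundary only causes a small rounding error. This suggests the following question.

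> Is there a DSL in which every solvable discrete gridworld with few regions has a short winning program?

The closest negative results come from several fields.

- In planning, Liberatore [7] showed that Markov decision processes described by circuits do not always have polynomial-size optimal policies, unless NP ⊆ P/poly. Bäckström and Jonsson [2] proved related limits for compact plans. Both use unboundedly many state variables.
- In dynamical systems, Baier et al. [3] proved that reachability for linear maps with rounding is PSPACE-hard, in unbounded dimension. Integer loops with a fixed number of variables and linear constraints are PSPACE-hard as well, because a coordinate can store a tape [12].
- In logic, Nguyen and Pak [8] proved that Presburger sentences of fixed shape, where only the coefficients vary, are complete for levels of the polynomial hierarchy.
- In circuit complexity, Barrington et al. [4] showed that mazes of constant width evaluate formulas of constant depth. Doron et al. [5] treat the related order-preserving branching programs. There the maze is given explicitly.

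These results do not cover a gridworld with a fixed number of regions. Its agent has two coordinates and changes one of them by one unit at a time, and two paths cannot cross without meeting. We use ideas from the last two lines of work.

**Contributions.** We prove three lower bounds, all for a bounded number of regions.

1. Winning subgoal programs may need $\Omega(N)$ instructions on an $N\times N$ grid with at most 60 regions (Theorem 1). This is exponential in the size of the description of the gridworld.
2. Richer tests and control flow do not help. There is a constant $n_0$ such that polynomial-size winning controllers exist for all solvable gridworlds with at most $n_0$ regions if and only if PSPACE ⊆ P/poly (Theorem 4). This inclusion would collapse the polynomial hierarchy [6].
3. Reachability is PSPACE-complete with $n_0$ regions, even if each region has at most one action and contains a disc of radius $\Omega(N)$ (Theorem 3).

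The last two results come from one construction, which forces the agent to spell out an arbitrary polynomial-space function (Theorem 2). The size bounds apply to every winning policy. On the lattice, therefore, they cannot be avoided by giving up optimality, a trade-off raised in [10].

**Outline.** Section 2 defines the model. Section 3 turns rounding errors into instructions acting on a counter and proves Theorem 1. Section 4 shows that a fixed number of these instructions can evaluate any quantified Boolean formula. Section 5 derives the main theorems. Four technical proofs are in the appendix.

## 2 Lattice gridworlds

We write $[a,b)$ for a range of integers, and $\mathbf 1[P]$ for the truth value of $P$.

A *lattice gridworld* $G$ divides the square $[-\frac12,N-\frac12]^2$ into convex polygons with rational vertices, called regions. Each region has a set of actions among `LEFT`, `RIGHT`, `UP` and `DOWN`. The states are the integer points. We fix an initial state and a target region, and write $|G|$ for the length of this description in binary. In our constructions no state lies on a boundary, so boundary conventions play no role.

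The discrete dynamics is not spelled out in [10], and we take the usual one. A *step* goes one unit in a direction allowed by the current region. A path is a sequence of steps from the initial state, and it *wins* if it reaches the target. A gridworld is *solvable* if some path wins. A *move* is a non-empty sequence of steps which all start in the same region. In particular, a move ends whenever the agent enters a new region.

We consider two classes of policies. A *subgoal program* [10] is a sequence of `Do Until` loops, executed in order. The body of a loop consists of instructions of the following form.

```
From s ->
    Target s1, Preference: v1
    Else Target s2, Preference: v2
    ...
```

From a state in the segment $s$, the agent selects the first segment $s_i$ that it can reach by a move, and goes to the reachable state of $s_i$ closest to $v_i$. Ties between instructions are broken by program order, and ties between states lexicographically. The size is the number of lines, and coordinates may be arbitrary reals.

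A *controller* consists of a finite set of control states, an initial control state, and a Boolean circuit. The circuit maps the control state and the position to the next control state and the endpoint of the next move. The controller wins if the moves it requests exist and form a winning path. Its size is the number of control states plus the number of gates.

Controllers cover every DSL whose programs have no data variables and whose tests and primitives run in polynomial time. The program counter serves as the control state, and the size of the controller is polynomial in $|G|$ and the bit length of the program. Nested loops, jumps, decision trees and neural network guards are all allowed.

## 3 Counter loops

### 3.1 Rounding errors as instructions

**Example 1 (A slanted band).** Take integers $1\le p\le q$, $0\le r\le p$, $h\ge1$ and $a$. Give the action `UP` to the band
$$a\le px+qy<a+hq+r,$$
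and the action `RIGHT` to both sides of it. A continuous agent crossing the band gains height $h+r/q$, wherever it arrives.

A lattice agent arriving along row $y$ enters the band at a state with $px+qy=a+i$, where $i=(qy-a)\bmod p$. It then makes $h+\lceil (r-i)/q\rceil$ steps up. Since $-q<r-i\le q$, it gains height
$$h+\mathbf 1[(qy-a)\bmod p<r].$$
So the band performs an arithmetic test on the row, however wide it is.

We call $(qy-a)\bmod p<r$ a *periodic condition*, for any integers $q,a$, $p\ge1$ and $0\le r\le p$. The negation of a periodic condition is periodic.

A *counter loop* has the form

```
y := 0
While y < y*:
    body
```

and a run wins if it stops with $y=y^*$. The body is a list of instructions of three kinds:

- `add(c)` adds the integer $c$ to $y$;
- a *test* adds 1 to $y$ if a given periodic condition holds;
- `choose(p,r)`, with $1\le r\le p$, lets the player add any integer between $0$ and $r-(y\bmod p)$ if $y\bmod p<r$, and does nothing otherwise.

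One execution of the body is a *round*. We require the constants $c$ to have a positive sum, so that every round increases $y$. A conditional decrement abbreviates the negated test followed by `add(-1)`.

**Lemma 1.** *Consider a counter loop with $g$ instructions. Let $M=y^*+g+3+\sum|c|+\sum r$, where the sums range over the `add` and `choose` instructions respectively. One can compute in polynomial time a lattice gridworld of side $O(gM)$ with at most $6g+18$ regions, such that:*

1. *Maximal paths correspond bijectively to runs, and winning paths to winning runs.*
2. *Each `choose(p,r)` has a region with actions `RIGHT` and `UP`, whose states satisfy $0\le px+y<r$ in coordinates centred at some state $v_0$. If the instruction is executed with $y=jp$, the agent enters this region at $v_0+j(-1,p)$. The amount added is the number of `UP` steps made there.*
3. *Every other region has at most one action and contains a disc of radius $M/4$.*

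The gridworld is a ring which crosses one or two bands per instruction, and the counter is the row of the agent. The coordinates are in Appendix A.

### 3.2 A lower bound for the subgoal DSL

**Example 2 (Alternation).** Let $y^*=8T$ and take the following body.

```
choose(1,1)
if y mod 16 = 1: y := y + 1
if y mod 16 = 8: y := y - 1
if y mod 2  = 1: y := y - 1
add(8)
```

In each round the player adds $0$ or $1$. If $y\equiv0\pmod{16}$, these choices lead to $y+8$ and $y+10$ respectively. If $y\equiv8\pmod{16}$, they lead to $y+6$ and $y+8$. If $y\equiv2$ or $6\pmod 8$, both lead to $y+8$, so a mistake is never repaired. Hence the only winning run chooses $0,1,0,1,\dots$

**Theorem 1.** *For every $T$ there is a solvable lattice gridworld with at most 60 regions and side $O(T)$ in which every winning subgoal program has $\Omega(T)$ lines.*

*Proof.* Apply Lemma 1 to Example 2, which has seven instructions once the decrements are expanded. The winning path enters the choice region at the states $v_0+8i(-1,1)$ for $0\le i<T$. From each such state $v$ there are exactly two moves, to $v+(1,0)$ and to $v+(0,1)$, and the correct one alternates.

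Within one loop, the decision at $v$ depends only on which segments contain $v$ and its two successors, and on which successor is closer to each preference point. These facts are determined by the signs of $O(1)$ affine functions of $v$ per line of the program. Along a straight line, an affine function changes sign (among $-,0,+$) at most twice. Each of the $T-1$ alternations requires a sign change or a change of loop, and the program never returns to an earlier loop. ∎

The winning path can be traversed in $O(T)$ moves, so subgoal programs compress it by at most a constant factor. On the other hand, a controller with two control states wins easily. Defeating all controllers requires much more complicated sequences of decisions.

## 4 Walks

We introduce an intermediate model with arbitrary tests. A *walk* is given by positive integers $J,L,\Delta$, an integer $K\ge0$, and a predicate $P(t,\lambda)$. The position $\lambda$ starts at $0$, and a play consists of blocks $j=0,\dots,J-1$. Block $j$ has two parts:

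1. If $j\Delta\le\lambda\le j\Delta+K$, the player may raise $\lambda$ to any integer up to $j\Delta+K$.
2. For $t=jL,\dots,(j+1)L-1$ in turn, $\lambda$ is replaced by $\lambda+\mathbf 1[P(t,\lambda)]$.

The *offset* after $j$ blocks is $\lambda-j\Delta$. The play wins if the offset after $J$ blocks is zero. Numbers are written in binary. The predicate is given by a circuit, or by a prenex quantified Boolean formula (QBF) whose free variables are the bits of $t$ and $\lambda$.

**Lemma 2.** *Suppose that the bits of $F:[0,2^m)\to[0,2^k)$ are given by QBFs with $m$ free variables. One can compute in polynomial time a walk with a QBF predicate and $2^m$ blocks which has exactly one winning play. In this play all offsets are zero, and the player adds $F(j)$ in block $j$.*

*Proof.* Let $J=2^m$, $\Delta=K=2^k$ and $L=2K$. For $t=jL+i$ with $0\le i<L$, put
$$\bar\lambda(t)=\min\big(jK+F(j)+i,\ (j+1)K\big).$$
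Let $P(t,\lambda)$ hold if $\lambda>\bar\lambda(t)$, or if $\lambda=\bar\lambda(t)<(j+1)K$. A QBF for $P$ guesses the bits of $F(j)$, checks them with the given formulas, and guesses and checks the gate values of a circuit for the arithmetic.

Consider $\lambda$ just after the choice in block $j$.

- If $\lambda=jK+F(j)$, it follows $\bar\lambda$ and ends the block at $(j+1)K$.
- If $\lambda$ is smaller, it does not change during the block, and the next offset is negative.
- If $\lambda$ is larger, it increases $2K$ times, and the next offset exceeds $K$.

In the last two cases the player has no choice in the next block, and the same case occurs again. So only the first case can lead to a win. ∎

### 4.1 Evaluating formulas with one counter

Consider a formula
$$\Psi(\lambda)=Q_e\xi_e\cdots Q_1\xi_1\ \varphi,$$
where the variables range over $[0,R)$ and $\varphi$ is built from atoms using AND and OR. Atoms are arbitrary conditions on $\lambda$ and the $\xi_i$. The *shape* of $\Psi$ consists of its quantifier prefix and the tree of $\varphi$, without the atoms. We identify an assignment with the integer $\xi=\sum_i\xi_iR^{i-1}$.

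A *rule* modulo $w$ acts on an integer $s$. It has the form "if $s\equiv a\pmod w$ and the guard $\gamma$ holds, add $\varepsilon$ to $s$", with $\varepsilon=\pm1$. We allow three kinds of guards:

- $\xi=0$;
- $E_i$, meaning $\xi\bmod R^i=R^i-1$, for $0\le i\le e$ (so $E_0$ always holds);
- an atom, evaluated at $\lambda=s/w$, in which case we require $a=0$.

A *sweep* executes a list of rules once for each $\xi=0,\dots,R^e-1$, in this order. The next lemma adapts the evaluation of formulas by narrow mazes and order-preserving programs [4, 5].

**Lemma 3.** *From the shape of $\Psi$ alone, one can compute in polynomial time a polynomially bounded integer $w$ and a list of rules modulo $w$ with the following property. A sweep started at $s$ ends at $w(\lambda+\mathbf 1[\Psi(\lambda)])$, where $\lambda=\lceil s/w\rceil$, and stays between $w(\lambda-1)$ and $w(\lambda+1)$.*

*Proof.* Pad $\varphi$ with unary gates so that all leaves have the same depth, and expand each quantifier into a gate with $R$ children. Give the leaves height 1. Let $h$ be the height of the root, and put $w=2h+1$.

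For $|a-b|<w$, the *slide* $(a\to b)$ consists of one rule for each residue from $a$ to $b$, excluding $b$, in this order. Each rule moves $s$ one unit towards $b$. The slide sends $w\lambda+i$ to $w\lambda+b$ for $i$ between $a$ and $b$, and fixes the other residues. In particular, $(1\to w)$ rounds $s$ up to a multiple of $w$.

We attach a sequence of rules to each node.

- For a leaf, perform $(0\to1)$ guarded by its atom, and then $(0\to-1)$.
- For an OR node of height $d$, perform the sequence of each child, followed each time by the two *collecting* slides $(d-1\to d)$ and $(1-d\to0)$. End with the *closing* slide $(0\to-d)$.
- For an AND node, do the same with the signs reversed in the collecting and closing slides.

Write $s=w\lambda+i$ with $|i|\le h$. We claim that the sequence of a node of height $d$ fixes every $i$ with $|i|\ge d$, and sends $0$ to $d$ if the node is true and to $-d$ otherwise.

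The first assertion holds because all its rules have residues of absolute value less than $d$. The second is clear for leaves. At an OR node, a false child takes $0$ to $1-d$, which is collected back to $0$. The first true child takes $0$ to $d-1$, which is collected to $d$ and stays there. If no child is true, the closing slide takes $0$ to $-d$. AND nodes are symmetric.

Now round up, perform the sequence of the root, and round up again. This takes $s$ to $w\lambda$, then to $w\lambda\pm h$, and then to the required value. These operations are exactly those performed by a sweep of the following list:

1. the slide $(1\to w)$, guarded by $\xi=0$;
2. the sequence of $\varphi$;
3. for $i=1,\dots,e$, the collecting slides of $Q_i$ guarded by $E_{i-1}$, then its closing slide guarded by $E_i$;
4. the slide $(1\to w)$, guarded by $E_e$.

This list has polynomial length. ∎

### 4.2 From walks to counter loops

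We apply Lemma 3 twice. The first application replaces a QBF by a circuit. The second replaces a circuit by a fixed number of periodic conditions.

Say that $W'$ *refines* $W$ *with factor* $u$ if they have the same number of blocks and the following holds. Whenever plays of $W$ and $W'$ start a block with offsets $o$ and $uo$:

- the player may add $z\ge0$ in $W'$ exactly when she may add $\lceil z/u\rceil$ in $W$;
- after these choices, the next offset in $W'$ is again $u$ times the next offset in $W$.

Plays of $W'$ then map onto plays of $W$, and the outcome is preserved. Refinements compose and their factors multiply, since $\lceil\lceil z/u'\rceil/u\rceil=\lceil z/(uu')\rceil$.

**Lemma 4.** *Given a walk with a QBF predicate, one can compute in polynomial time a walk with a circuit predicate which refines it with a polynomially bounded factor.*

*Proof.* Push negations to the variables, and apply Lemma 3 with $R=2$, literals as atoms, and $t$ as a parameter. Suppose that the list has $g$ rules, of which $d$ are decrements. We replace time $t$ of the walk by one sweep. Thus at time $t'=(t2^e+\xi)g+i$, with $0\le i<g$, we execute rule $i$ on $s$ with assignment $\xi$.

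A walk cannot decrease its position, so we add a drift. Let $\delta(t')$ be the number of times before $t'$ at which the scheduled rule is a decrement, and use the position $\lambda'=s+\delta(t')$. The predicate $P'(t',\lambda')$ recovers $t,\xi,i$ and $s$. It holds if rule $i$ is an increment which fires, or a decrement which does not fire. This can be computed in polynomial time, hence by a polynomial-size circuit.

Put $J'=J$, $L'=Lg2^e$, $K'=wK$ and $\Delta'=w\Delta+Ld2^e$. If block $j$ starts with $s=w\lambda$, then
$$\lambda'-j\Delta'=w(\lambda-j\Delta).$$
So $z$ is an allowed choice exactly when $\lceil z/w\rceil$ is allowed in the original walk. After this choice, $\lceil s/w\rceil=\lambda+\lceil z/w\rceil$. By Lemma 3, the next $L$ sweeps reproduce the block. ∎

The list of rules in Lemma 3 has constant length when the shape is fixed. The next lemma moves an entire circuit into the coefficients of a formula of fixed shape. It is the method of Nguyen and Pak [8] with free variables added, and Appendix B gives a self-contained proof.

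**Lemma 5.** *There is a fixed shape with the following property. Given $B$ and a circuit $C$ on $[0,B)^2$, one can compute in polynomial time an integer $B'\ge B$ and a formula of this shape which is equivalent to $C(t,\lambda)$ on $[0,B)^2$. Its quantifiers range over $[0,B')$, and its atoms are linear inequalities with integer coefficients.*

A linear inequality in the digits of $y$ is a periodic condition on $y$, provided that the digits are much smaller than the base. So one counter can hold the time, the quantified variables and the position together. This gives the last step, proved in Appendix C.

**Lemma 6.** *There are constants $g_0$ and $u_0$ with the following property. Given a walk with a circuit predicate, one can compute in polynomial time an integer $p$ and a counter loop with at most $g_0$ instructions which refines the walk with factor $u_0$. Here blocks are consecutive groups of rounds, the offset after $j$ blocks is $y-jp$, and a run wins exactly when its offset after $J$ blocks is zero.*

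*If $K=0$, the body has no choice. Otherwise its only choice is its first instruction, `choose`$(p,u_0K)$, which can act only in the first round of a block.*

## 5 Lower bounds for programmatic policies

Let $n_0=6g_0+18$.

**Theorem 2.** *Suppose that the bits of $F:[0,2^m)\to[0,2^k)$ are given by QBFs. One can compute in polynomial time a solvable lattice gridworld with at most $n_0$ regions, a state $v_0$, an integer $p$ and a polynomially bounded integer $u$, such that:*

1. *One region, the choice region, has the actions `RIGHT` and `UP`. Every other region has at most one action and contains a disc of radius $\Omega(N)$.*
2. *For each $j\in[0,2^m)$, every winning path enters the choice region at $v_j=v_0+j(-1,p)$. The number $z$ of `UP` steps it makes before leaving satisfies $\lceil z/u\rceil=F(j)$.*

*Proof.* Apply Lemmas 2, 4, 6 and 1 in this order, and let $u$ be the product of the two refinement factors. The winning runs of the counter loop are those which map to the winning play of Lemma 2, and there is at least one. Such a run starts block $j$ with $y=jp$ and adds some $z$ with $\lceil z/u\rceil=F(j)$. Lemma 1 translates this into the second assertion. It also gives the first, because $N=O(M)$. ∎

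**Theorem 3.** *Deciding whether a lattice gridworld is solvable is PSPACE-complete. This holds even with at most $n_0$ regions, each of which has at most one action and contains a disc of radius $\Omega(N)$.*

*Proof.* A path can be guessed step by step in polynomial space, so the problem is in PSPACE by Savitch's theorem. For hardness we reduce from the truth of a closed QBF [11]. Use it as the predicate of a walk with $J=L=\Delta=1$ and $K=0$. The only play wins exactly when the formula is true. Apply Lemmas 4, 6 and 1. ∎

In particular, it is PSPACE-complete to check a policy which assigns one action to each region.

Theorem 2 does not immediately turn a controller into a circuit for $F$. A controller could compute during the exponentially long journey between $v_{j-1}$ and $v_j$, and arrive with the answer stored in its control state. We therefore ask it for more bits at once than it can store. This lets us exclude one possible answer, which suffices by the following lemma. It is a version of a known fact about membership-comparable sets [1, 9], and we prove it in Appendix D.

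**Lemma 7.** *Let $f:\{0,1\}^m\to\{0,1\}$. Suppose that a circuit of size $S$ maps every tuple $(x_1,\dots,x_k)$ to a $k$-bit string different from $(f(x_1),\dots,f(x_k))$. Then $f$ has a circuit of size polynomial in $S$, $m$ and $2^k$.*

**Theorem 4.** *The following are equivalent.*

1. *PSPACE ⊆ P/poly.*
2. *Every solvable lattice gridworld $G$ has a controller of size $|G|^{O(1)}$, with one control state, which wins in the minimum number of moves.*
3. *Every solvable lattice gridworld $G$ with at most $n_0$ regions has a winning controller of size $|G|^{O(1)}$.*

*Proof.* Given $G$ and a state, the lexicographically first endpoint of an optimal move can be computed in polynomial space. Under (1) this function has polynomial-size circuits, and fixing the input $G$ gives (2). Clearly (2) implies (3).

Assume (3). Let $f$ be the restriction of a language in PSPACE to inputs of length $m$. It is defined by a QBF of size $m^{O(1)}$ with $m$ free variables [11]. For $k\le m$, apply Theorem 2 to
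$$F(x_1,\dots,x_k)=(f(x_1),\dots,f(x_k)).$$
The gridworld has a winning controller of size at most $m^c$, where the constant $c$ does not depend on $k$. Take $k=\lceil c\log_2m\rceil+1$, which is at most $m$ for large $m$. The controller then has fewer than $2^k$ control states.

Given $j=(x_1,\dots,x_k)$, compute $v_j$. For each control state, simulate the controller from $v_j$ for at most $u2^k$ moves. If it leaves the choice region, record $\lceil z/u\rceil$, where $z$ is the height gained when it first does so.

In the actual winning run, a move ends at $v_j$, and the agent leaves the region within $u2^k$ further moves. So one of the recorded values is $F(j)$. Fewer than $2^k$ values are recorded, and we output the least element of $[0,2^k)$ which is not among them.

Both $u$ and $2^k$ are polynomial in $m$. Hence this procedure is a polynomial-size circuit whose output always differs from $F(j)$. By Lemma 7, $f$ has a polynomial-size circuit. ∎

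## 6 Conclusions and future work

On the lattice, the number of regions does not control the size of policies or the cost of verifying them. A band which merely translates a continuous agent performs an arithmetic test on a discrete one, and a fixed number of these tests suffices for polynomial-space computation.

Theorem 4 concerns finite control, which includes variables holding $O(\log|G|)$ bits in total. It does not cover programs with polynomially many bits of working memory, which might compute $F(j+1)$ while the gridworld checks $F(j)$. Does every solvable lattice gridworld have a short program of this kind, taking polynomial time per move?

Two questions concern the construction itself. The constant $n_0$ is large and we have not tried to reduce it, so the least number of regions for which reachability is hard remains open. Also, the choice region in Theorem 2 is thinner than a grid cell. Theorems 1 and 3 use no region that the agent can step over, and we do not know whether Theorem 4 needs one.

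## A Layout of the gridworld: Proof of Lemma 1

We allow negative coordinates and translate at the end. Append `add(-2)` to the body, to compensate for the return path below. All values of the counter, and all constants $c$, then have absolute value less than $M$.

**Rooms.** A *room* is a rectangle $|x|\le20M+\frac12$, $|y|\le4M+\frac12$, in local coordinates centred at an integer point of row 0. For an integer linear form $f$, the band $\langle f;A,B\rangle$ is the part of the room where $A-\frac12\le f\le B-\frac12$. Its states are those with $A\le f<B$. The two parts of the room beside a band have the action `RIGHT`. We use three kinds of rooms with bands.

- A *rising room* has the band $\langle px+qy;\,a,\,a+hq+r\rangle$ with action `UP`. For a test, reduce the parameters modulo $p$ so that $p\le q<2p$ and $0\le a<p$, and take $h=2M$. For `add(c)`, take $(p,q,a,r)=(1,1,0,0)$ and $h=2M+c$. By Example 1, the room executes the instruction and adds a further $2M$.
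- A *falling room* has the band $\langle x-y;\,0,\,2M\rangle$ with action `DOWN`. It subtracts $2M$. We place one after each rising room.
- A *choice room* has the band $\langle px+y;\,0,\,r\rangle$ with actions `RIGHT` and `UP`. On row $y$, the first state with $px+y\ge0$ has $px+y=y\bmod p$. It is in the band exactly when $y\bmod p<r$. A step up adds 1 to the form. A step right adds $p\ge r$ and leaves the band. So the room executes `choose(p,r)`, and row $jp$ enters the band at $(-j,jp)$.

All bands lie within $|x|\le15M$, and the agent stays within $|y|\le3M$. Thus it crosses each room from left to right.

Place the rooms side by side in the order of the body, preceded by two *exit rooms*. In the first, the part above height $y^*+\frac12$ has no action. In the second, the part above height $y^*-\frac12$ is the target, also with no action. The lower parts have the action `RIGHT`. An agent on row $y$ is therefore trapped if $y>y^*$, wins if $y=y^*$, and continues if $y<y^*$. The initial state is the leftmost state of the first exit room on row 0.

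**The return path.** Put $\eta=y+4M+\frac12$ and $H=8M+1$, so that states have half-integer $\eta$. The rooms fill a rectangle $-\frac12\le x\le X+\frac12$, $0\le\eta\le H$, with $X$ an integer. Its mirror image below $\eta=0$ is one region with action `LEFT`.

Attach to each side a rectangle of width $H+1$ spanning $|\eta|\le H$. In the right one, the wedge $|\eta|\le x-X-1$ has the action `DOWN`. In the left one, the wedge $|\eta|\le-x-1$ has the action `UP`. The remaining parts are split along $\eta=0$, with action `RIGHT` above and `LEFT` below. All these regions are convex.

An agent leaving the last room at height $\eta$ enters the right wedge at $x-X-1=\eta+\frac12$ and descends to height $-\eta-1$. It enters the left wedge at $-x-1=\eta+\frac32$ and rises to height $\eta+2$. This cancels `add(-2)`.

Complete the picture to a square with one rectangle without actions. There are at most $6(g+1)+4+1+6+1=6g+18$ regions, and the side is $O(gM)$. No boundary contains a state. Rising and falling bands have vertical thickness at least $M$ and slope of absolute value at most 1, so they contain discs of radius $M/4$. The same clearly holds for the regions which are not bands. ∎

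## B Circuits as formulas of fixed shape: Proof of Lemma 5

**From circuits to progressions.** This step uses the Chinese remainder encoding of [11]. Take the first primes until their product $\Pi$ is at least $B^2$. There is a polynomial-size circuit of fan-in two which computes $C(t,\lambda)$ from the bits of the residues of $tB+\lambda$ modulo these primes. Assign the next primes to its gates, one each, and let $\Pi'$ be the product of all the primes used.

An integer $Z$ specifies the input residues and a value for each gate, a gate being true when $Z$ is non-zero modulo its prime. The consistency of a gate depends on at most three residues, and the truth of the output depends on one. All the primes are polynomially bounded. Hence the integers in $I=[2,\Pi'+2)$ which do not describe an accepting computation form a union $S$ of polynomially many explicit arithmetic progressions. We have
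$$C(t,\lambda)\iff\exists Z\in I:\ Z\equiv tB+\lambda \pmod\Pi\ \text{ and }\ Z\notin S.\tag{1}$$

**From progressions to a lattice.** Let $\sigma_1=1$, and let $\sigma_2,\dots,\sigma_\ell$ list the terms of the progressions, one progression after another. Let
$$D=1+(\Pi'+1)\prod(\text{first and last terms of the progressions}).$$
Then $D$ exceeds every element of $I$ and is coprime to all first and last terms.

Put $a_0=0$, $a_1=1$ and $a_{i+1}=c_ia_i-a_{i-1}$ for $1\le i\le\ell$. We choose integers $c_i\ge2$ so that $a_i\equiv\sigma_i\pmod D$ for $1\le i\le\ell$.

- If $\sigma_i$ is an interior term of its progression, or if $i=\ell$, take $c_i=2$.
- Otherwise $\sigma_i$ is invertible modulo $D$. Take the $c_i\in[2,D+2)$ which gives $a_{i+1}\equiv\sigma_{i+1}$.

Define also $b_{\ell+1}=0$, $b_\ell=1$ and $b_{i-1}=c_ib_i-b_{i+1}$. Since $c_i\ge2$, the $a_i$ strictly increase and the $b_i$ strictly decrease.

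Although $\ell$ is exponential, only polynomially many $c_i$ differ from 2. A run of $d$ coefficients equal to 2 contributes the matrix
$$\begin{pmatrix}2&-1\\1&0\end{pmatrix}^d=\begin{pmatrix}d+1&-d\\d&1-d\end{pmatrix}$$
to either recurrence. So $a_{\ell+1}$, $b_0$ and $b_1$ can be computed in polynomial time.

The vectors $\mathbf e_i=(a_i,b_i)$ satisfy $\mathbf e_{i-1}+\mathbf e_{i+1}=c_i\mathbf e_i$. Hence all consecutive pairs are bases of the same lattice
$$\Lambda=\mathbb Z\mathbf e_0+\mathbb Z\mathbf e_1=\{(a,b): b\equiv b_1a \pmod{b_0}\}.$$
The cones spanned by consecutive pairs cover the non-negative quadrant, because $\mathbf e_0$ and $\mathbf e_{\ell+1}$ lie on its two axes. Every non-zero point of $\Lambda\cap\mathbb N^2$ is therefore a non-negative integer combination of two consecutive vectors, and so dominates some $\mathbf e_i$ in both coordinates. The $\mathbf e_i$ are pairwise incomparable. Thus they are exactly the minimal non-zero points of $\Lambda\cap\mathbb N^2$.

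It follows that $Z\in I$ belongs to $S$ if and only if there are $a,b\ge1$ such that

- $(a,b)\in\Lambda$ and $a\equiv Z\pmod D$, and
- no $(a',b')\in\Lambda\cap\mathbb N^2$ satisfies $a'\le a$, $b'\le b$ and $0<a'+b'<a+b$.

**The formula.** Substitute this description into (1). Express each congruence $U\equiv V\pmod\mu$ as $\exists\kappa,\kappa'\ge0:U-V=\mu(\kappa-\kappa')$. Take $B'$ larger than $B^2$, $\Pi'+1$, $a_{\ell+1}$ and $b_0$. The range $[0,B')$ contains the required values of $Z,a,b,a',b'$. It also contains suitable multipliers $\kappa,\kappa'$ for every true congruence between values in this range, where for $\Lambda$ we use $b_1<b_0$.

Finally, push negations into the inequalities and pass to prenex form. The resulting shape does not depend on $B$ or $C$. ∎

## C A fixed number of instructions: Proof of Lemma 6

Let $B=J(L+K+\Delta)+1$, which exceeds every time and position in a play. Apply Lemma 5 to the predicate, obtaining $B'$ and a formula $Q_e\xi_e\cdots Q_1\xi_1\,\varphi$. Write $d=e+1$ and
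$$(y_0,y_1,\dots,y_d)=(\lambda,\xi_1,\dots,\xi_e,t).$$
Choose an even $R\ge8(B'+g_0)$ such that $R\ge8(B'\sum_i|\alpha_i|+|\beta|)$ for every atom $\sum_i\alpha_iy_i+\beta\ge0$. The length $g_0$ of the body below does not depend on $R$.

Let the quantifiers range over $[0,R)$ instead of $[0,B')$. To preserve the meaning, replace $\varphi$ by $\varphi_e$, where $\varphi_0=\varphi$ and
$$\varphi_i=\begin{cases}(\xi_i<B')\wedge\varphi_{i-1}&\text{if }Q_i=\exists,\\(\xi_i\ge B')\vee\varphi_{i-1}&\text{if }Q_i=\forall.\end{cases}$$
If some $\xi_i\ge B'$, the value of $\varphi_e$ does not depend on the original atoms. So these atoms only need to be evaluated correctly when all the $y_i$ lie in $[0,B')$.

The shape is still fixed. Lemma 3 therefore gives a constant $w$ and a list of rules of constant length. We perform one sweep for each time $t$. In round $\tau=tR^e+\xi$ we execute the list once, maintaining between rules the invariant
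$$y=2(s+wR\tau),\qquad -w\le s\le wB'.\tag{2}$$
Since $0\le s+w<wR$, the value of $y$ determines $s$ and $\tau$.

**Guards on the assignment.** The conditions $\xi=0$, $E_i$, $\xi_i<B'$ and $\xi_i\ge B'$ all have the form $\tau\bmod R^i\in[A,A')$ with $i\le e$. By (2), this is equivalent to
$$(y+2w)\bmod 2wR^{i+1}\in[2wRA,\,2wRA'),$$
which is a periodic condition.

**Linear atoms.** These are needed only when $s=w\lambda$. Then $y=2wY$, where $Y=\sum_iy_iR^i$. We use Kronecker substitution. Put $\mu=\sum_i\alpha_iR^{d-i}$ and expand
$$\mu Y=\sum_{i=0}^{2d}c_iR^i,\qquad c_d=\sum_i\alpha_iy_i.$$
If all the $y_i$ lie in $[0,B')$, then $|c_i|\le R/8$ and $|c_d+\beta|\le R/8$. The terms with $i<d$ sum to at most $R^d/4$ in absolute value. Hence
$$\mu Y+\beta R^d+R^d/2\equiv(c_d+\beta)R^d+\theta\pmod{R^{d+1}}$$
for some $0<\theta<R^d$. This residue is less than $R^{d+1}/2$ exactly when $c_d+\beta\ge0$. Multiplying by $2w$, the atom is equivalent to the periodic condition
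$$\big(\mu y+w(2\beta+1)R^d\big)\bmod 2wR^{d+1}<wR^{d+1}.$$

**Rules.** The rule "if $s\equiv a\pmod w$ and $\gamma$ holds, add 1" is implemented as follows, with $\gamma$ replaced by its periodic condition.

```
if gamma:               y := y + 1
if y = 2a + 1 (mod 2w): y := y + 1
if y is odd:            y := y - 1
```

Starting from an even $y$, this adds 2 if $y\equiv2a\pmod{2w}$ and the condition holds. Otherwise it leaves $y$ unchanged. In particular, the value of the periodic condition at other residues is irrelevant. For a decrement, reverse the three updates and replace $2a+1$ by $2a-1$.

**The loop.** Put $u_0=2w$, $p=2w(LR^{e+1}+\Delta)$ and $y^*=Jp$. The body consists of:

1. `choose`$(p,2wK)$, omitted if $K=0$;
2. a test adding 1 if $y$ is odd;
3. the implementations of the rules;
4. `add`$(2wR)$, which advances $\tau$.

Its length is bounded by a constant $g_0$. The constants in its `add` instructions sum to at least $2wR-g_0>2wB'$.

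A block consists of $LR^e$ rounds. If block $j$ starts with $s=w\lambda$, then (2) gives
$$y-jp=2w(\lambda-j\Delta).$$

Suppose that the choice is enabled in some round. At the start of a round, $y$ is even and $0\le y<Jp$. So $y=jp+2i$ with $0\le j<J$ and $0\le i<wK$. Uniqueness in (2) forces $\tau=jLR^e$ and $s=wj\Delta+i$. Thus the choice is enabled only in the first round of a block, and there exactly when $0\le\lambda-j\Delta<K$.

In that case the player may add any $z\le2w(j\Delta+K-\lambda)$. After the second instruction we have $s=w\lambda+\lceil z/2\rceil$, so
$$\lceil s/w\rceil=\lambda+\lceil z/u_0\rceil.$$
By Lemma 3, the next $L$ sweeps reproduce the block of the walk and preserve the bounds in (2). This proves the refinement.

It remains to check the outcome. In rounds $\tau<JLR^e$ we have $y<2wR(\tau+1)\le y^*$, so the loop does not stop early. After $J$ blocks, $y-y^*=2w(\lambda-J\Delta)$. If this is zero the run wins, and if it is positive the run loses. If it is negative, it is greater than $-2wB'$. The next round then overshoots $y^*$, and the run loses. ∎

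## D From exclusion to computation: Proof of Lemma 7

Let $E$ be the given circuit, and fix any distribution on $\{0,1\}^m$. Draw $x_1,\dots,x_k$ independently from it. Let $p_i$ be the probability that the first $i$ output bits of $E$ are $f(x_1),\dots,f(x_i)$. Then $p_0=1$ and $p_k=0$.

Consider the following prediction of $f(x_i)$. If the first $i-1$ output bits are correct, output the negation of the $i$-th bit. Otherwise output a random bit. This succeeds with probability
$$(p_{i-1}-p_i)+\tfrac12(1-p_{i-1})=\tfrac12+\varepsilon_i,\qquad\varepsilon_i=\tfrac12p_{i-1}-p_i.$$
The sum $\sum_{i=1}^k2^i\varepsilon_i$ telescopes to 1, so some $\varepsilon_i$ is at least $2^{-k-1}$. By averaging, we can fix the other inputs, their values under $f$, and the random bit. This gives a circuit of size $S+O(k)$ which agrees with $f$ with probability at least $\frac12+2^{-k-1}$.

Such a circuit exists for every distribution. By the minimax theorem, some distribution over circuits of this size achieves the same success probability on every input. By Hoeffding's inequality and a union bound over the $2^m$ inputs, the majority of some $O(m4^k)$ of these circuits computes $f$. ∎
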